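# Learning Where It Pays to Learn: Optimal Abstention for Every Input Distribution in Bandits with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When one action can do unbounded harm, an agent must decide which unfamiliar situations are worth a trial. Liaw and Plaut (2025) model this as a contextual bandit on $\mathbb R^n$. Abstaining earns zero, and committing earns a Lipschitz reward that is bounded above but not below. For inputs drawn i.i.d. from $\nu$, they prove regret $O\big(T^{\frac{n+1}{n+2}}(\ln T)^{n+1}+T\bar\nu(\ln T)\big)$, where $\bar\nu$ is the radial tail of $\nu$.

We determine the minimax regret of this problem for **every** input distribution and every horizon, up to a factor $O(n)$ and with no logarithmic loss. One algorithm, which is not told $\nu$, attains this bound for all distributions at once. No such algorithm can reduce the factor below order $\sqrt n$. For Cauchy inputs on the line, the guarantee improves from $T/\ln T$ to the optimal $T^{2/3}$. We also obtain the optimal regret under a hard limit on single-round losses, and a near-optimal guarantee for every fixed input sequence.

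## 1 INTRODUCTION

A deployed policy eventually meets inputs unlike those it was built for. Running it there may be disastrous. Refusing to run it is safe, but teaches the agent nothing and forgoes whatever the policy would have earned. Ordinary bandit theory settles the matter by trying each action a few times, which is reasonable only if a trial has bounded cost.

Liaw and Plaut (2025) isolate this difficulty in a model with two actions. The agent may *abstain* and receive zero, or *commit* and receive a reward of at most one. The commit reward is positive at the origin and Lipschitz, so the possible loss grows with distance from the origin. Their algorithm explores a fixed grid within radius $\ln T$ and abstains elsewhere. Their main theorem states that

$$
\mathbb E[\mathrm{Reg}(T)]\in O\Big((L+\sigma^2)\,T^{\frac{n+1}{n+2}}(\ln T)^{n+1}+T\bar\nu(\ln T)\Big),\qquad \bar\nu(R)=\nu(\{\|x\|\ge R\}). \tag{1}
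$$

This is sublinear for each fixed $\nu$, but it is nearly linear for every power law. It also treats distant inputs alike, whether they recur at one location or never repeat. We therefore ask: **how much regret does a given input distribution force, and can an agent achieve that amount without knowing the distribution?**

The answer comes from comparing two costs. Suppose a region is visited $m$ times and lies at distance $\rho\ge1$ from everything the agent knows. Ignoring the region costs up to $m$. Learning it costs about $\rho$ for the first trial, plus $\sigma\sqrt m$ to overcome the noise. The agent must pay the smaller amount. We show that the minimax regret is essentially the largest total of such payments over a family of separated regions.

Our algorithm makes this comparison online, at every scale around the current input. It abstains if some neighborhood is visited too rarely to repay a trial, or has already proved harmful.

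**Contributions.**

1. We define the *moat complexity* $\Phi_T(\nu)$ and prove that every algorithm has worst-case regret at least $\Phi_T(\nu)/80$, even if it knows $\nu$ (Theorem 1).
2. We give an algorithm that does not know $\nu$ and has regret at most $Cd\,\Phi_T(\nu)$ (Theorem 3). Here $C$ is universal and $d\le3n$ is the doubling dimension of the support. We assume no density, moment or tail condition.
3. We show that not knowing $\nu$ must cost a factor $\Omega(\sqrt n)$ in general (Theorem 2).
4. We derive exact rates for power laws, the optimal regret under a hard loss limit, and a guarantee for arbitrary fixed sequences (Corollaries 4 and 5, Theorem 6).

**Organization.** Section 3 gives the model and defines $\Phi_T$. Section 4 proves the two lower bounds. Section 5 presents the algorithm, the main theorem and its consequences. Section 6 outlines the analysis, and Appendices A and B contain the full proofs.

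## 2 RELATED WORK

The closest work is Liaw and Plaut (2025), whose model we use unchanged. We know of no later improvement of (1).

### 2.1 Contextual bandits with bounded losses

**Bounded inputs.** The rate $T^{(n+1)/(n+2)}$ is classical for Lipschitz rewards on a cube (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). Slivkins (2014) adapts the discretization to the observed contexts and rewards. Reeve et al. (2018) adapt to intrinsic dimension with nearest neighbors, assuming a polynomial lower bound on the mass of balls. Like them, we use neighborhoods centered at the current input, and our analysis uses cells whose size is proportional to the local reward gap.

**Unbounded inputs.** Zhao et al. (2025) study classes of heavy-tailed input densities, assuming that reward gaps are uniformly bounded. The heavy-tail exponent in Corollary 4(b) already appears in their bounds. Our results concern each distribution separately and allow unbounded gaps. Corollary 4(c) shows that unbounded gaps can raise the regret of a fixed distribution from $O(\sqrt T)$ to nearly linear.

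### 2.2 Safe exploration

**Outside help or explicit constraints.** Plaut et al. (2025) avoid catastrophe by querying a mentor. Wu et al. (2016) keep cumulative reward near a baseline, and Sui et al. (2015) grow a certified safe set using Lipschitz continuity. In our setting there is no mentor, and the agent does not choose its inputs.

**Abstention.** Besides (1), Liaw and Plaut prove that committing blindly can have infinite expected regret, and that inputs at distance $T$ force linear regret. One half of our Theorem 1 is a local version of the latter two-point argument. They list better rates, intrinsic dimension and worst-case sequences as open directions.

### 2.3 Other related work

Several of our tools are borrowed.

- Weighing a recurring cost against a one-time cost is the rent-or-buy principle (Karlin et al., 1988).
- The logarithm in our confidence threshold follows Lai (1987), MOSS (Audibert and Bubeck, 2009) and its anytime version (Degenne and Perchet, 2016).
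- Moat packings are classical lower bounds in geometric optimization (Jünger and Pulleyblank, 1995; Goemans and Williamson, 1995).
- Our resolution function $h$ is analogous to the spread function used in regression by Schmidt-Hieber and Zamolodtchikov (2022).
- Lemma 15 is a form of the padded decomposition theorem of Gupta et al. (2003). We prove it by the ball carving of Linial and Saks (1993) and Bartal (1996).
- Theorem 1 combines two-point bounds by Assouad's method (see Tsybakov, 2009).

## 3 PRELIMINARIES

We write $B(x,\rho)$ for the closed Euclidean ball and $u_+=\max(u,0)$. A *scale* is a number $2^j$ with $j\in\mathbb Z$. The letters $c,C$ denote universal positive constants that may change between occurrences.

**Actions and rewards.** On round $t\le T$, the agent sees $x_t\in\mathbb R^n$ and either abstains ($y_t=0$) or commits ($y_t=1$). It observes $r_t=y_tf(x_t)+\eta_t$. The noise variables are i.i.d. and independent of the inputs and of the agent's randomness. They satisfy $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$.

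**Regularity.** The commit reward $f$ belongs to the class $\mathcal F$ of $L$-Lipschitz functions $\mathbb R^n\to(-\infty,1]$ with $f(0)>0$. As in Liaw and Plaut (2025), the agent knows $L$, $\sigma$ and $T$. Replacing $x$ by $Lx$, **we take $L=1$ throughout**. For general $L$, multiply all distances by $L$.

**Input models.** Unless stated otherwise, inputs are i.i.d. from a Borel distribution $\nu$, which may depend on $T$. Let $\mathcal S$ be its support. Let $\mu=T\nu$, so that $\mu(A)$ is the expected number of visits to $A$.

The *doubling dimension* $d$ is the least positive integer such that each set $\mathcal S\cap B(x,2\rho)$ with $x\in\mathcal S$ is covered by $2^d$ balls of radius $\rho$ centered in $\mathcal S$. By comparing volumes, $5^n$ balls always suffice, so $d\le3n$.

**Objective.** The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(f(x_t)_+-y_tf(x_t)\big).$$
The *worst-case regret* of an algorithm on $\nu$ is the supremum of $\mathbb E[\mathrm{Reg}(T)]$ over $f\in\mathcal F$ and admissible noise laws. The *minimax regret* $\mathfrak R_T(\nu)$ is the infimum of this quantity over all algorithms, including those designed for $\nu$.

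**Moat complexity.** For $\rho,m\ge0$, let
$$\phi(\rho,m)=\min\{m,\ \rho m,\ \rho+\sigma\sqrt m\}.$$
In a finite family of nonempty Borel sets $A_1,\dots,A_k$, the *moat* of $A_i$ is its distance to the origin and the other sets:
$$\rho_i=\mathrm{dist}\Big(A_i,\ \{0\}\cup\bigcup_{j\ne i}A_j\Big).$$
Taking the supremum over all such families, define
$$\Phi_T(\nu)=\sup\sum_i\phi\big(\rho_i,\mu(A_i)\big).$$
Deleting sets only widens moats, so countable families also have sum at most $\Phi_T(\nu)$.

## 4 THE COSTS OF CAUTION AND IGNORANCE

We prove two lower bounds. The first says that *every moat must be paid for*, even by an agent that knows $\nu$. The second says that *ignorance of $\nu$ has a price* that grows with dimension.

**Theorem 1 (The cost of caution).** *For every $\nu$ and $T$, we have $\mathfrak R_T(\nu)\ge\Phi_T(\nu)/80$. The same lower bound holds for any fixed input sequence known to the agent, with $\nu$ its empirical distribution.*

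*Proof.* Use $N(0,\sigma^2)$ noise. Fix a family $A_i$ with moats $\rho_i$, and ignore the sets that contribute zero. The open zones $D_i=\{x:\mathrm{dist}(x,A_i)<\rho_i/2\}$ are pairwise disjoint. They also miss the open ball of radius $\varepsilon=\min(1,\min_i\rho_i/2)$ about the origin.

A *profile* for $A_i$ is a 1-Lipschitz function $F_i:[0,\infty)\to(-\infty,1]$ that vanishes on $[\rho_i/2,\infty)$. Any choice of profiles gives a function
$$f(x)=(\varepsilon-\|x\|)_++\sum_iF_i(\mathrm{dist}(x,A_i))$$
in $\mathcal F$. Indeed, the summands are 1-Lipschitz and vanish outside disjoint open sets, and a segment joining two of these sets contains a point where all summands vanish.

Fix one set $A$, with moat $\rho$ and mass $m=\mu(A)$, and fix all other profiles arbitrarily. We construct two pairs of profiles $F^\pm$ for $A$. Let $R^\pm$ be the corresponding expected regrets on rounds in the zone of $A$.

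*A costly first trial.* Put $a=\rho/8$ and $g=\min(1,a)$, and define
$$F^-(u)=-\min\{a,(3a-u)_+\},\qquad F^+(u)=\max\{F^-(u),\,g-u\}.$$
The profiles agree for $u\ge2a$, and $F^-=-a$ for $u<2a$.

Run both instances with the same inputs, noise and internal randomness. The runs coincide until the first commit at distance less than $2a$ from $A$. If that commit occurs, it costs $a$ under $F^-$. Otherwise the agent loses $gN$ under $F^+$, where $N$ counts visits to $A$. Hence $R^++R^-\ge g\,\mathbb E\min(N,K)$ with $K=a/g\ge1$.

The count $N$ is a sum of independent indicators with total mean $m$. Using $\frac12\min(1,v)\le1-e^{-v}\le\min(1,v)$, we get
$$\mathbb E\min(N,K)\ge K(1-\mathbb Ee^{-N/K})\ge K(1-e^{-m/(2K)})\ge\tfrac14\min(m,K).$$
Therefore
$$R^++R^-\ge\tfrac1{32}\min\{m,\rho m,\rho\}. \tag{2}$$

*A small gap hidden by noise.* Inputs near $A$ could reveal its reward, so we first enlarge $A$. For $k\ge0$, set
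$$\varepsilon_k=2^{-k-2}\min\{1,\rho,\sigma/\sqrt m\},\qquad u_k=\sum_{j<k}\varepsilon_j<\rho/2,\qquad M_k=\mu(\{\mathrm{dist}(x,A)\le u_k\}).$$
Since $M_k\le T$, there is a first $k$ with $M_{k+1}\le4^{k+1}m$. For this $k$ we also have $M_k\ge4^km$. Take
$$F^\pm(u)=\pm\min\{\varepsilon_k,(u_{k+1}-u)_+\}.$$

By the chain rule, the KL divergence between the two laws of the history is at most $M_{k+1}(2\varepsilon_k)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The input $x_t$ is independent of the earlier history. So, given $x_t$, the probabilities of abstaining under $F^+$ and of committing under $F^-$ sum to at least $1/2$. Either error costs $\varepsilon_k$ within distance $u_k$ of $A$. Thus
$$R^++R^-\ge\tfrac12\varepsilon_kM_k\ge\tfrac18\min\{m,\rho m,\sigma\sqrt m\}. \tag{3}$$

The minima in (2) and (3) sum to at least $\phi(\rho,m)$. So one pair, determined by $\rho$ and $m$, gives $R^++R^-\ge\phi(\rho,m)/40$. Choose that pair for each set, and draw all signs independently and uniformly. The average regret in $D_i$ is then at least $\phi(\rho_i,\mu(A_i))/80$. Sum over $i$ and take the supremum over families.

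The argument used only that the inputs are independent and that their laws sum to $\mu$. It therefore covers fixed sequences. ∎

**Theorem 2 (The cost of ignorance).** *For every sufficiently large $n$, there are $T$ and $\sigma$ with the following property. For every algorithm, there is a distribution $\nu$ on $\mathbb R^n$ with $\mathfrak R_T(\nu)\le C$ on which that algorithm has worst-case regret at least $c\sqrt n$.*

*Proof.* We build two clusters that are easy to tell apart given $\nu$, but not from a sample.

Let $k=\lfloor n/2\rfloor$, $T=\lfloor\sqrt k\rfloor$ and $\sigma=k^{-1/2}$. Let $\Theta$ be a $k\times k^3$ matrix of independent $N(0,1/k)$ entries. For unit vectors $z\in\mathbb R^k$, put $G(z)=\Theta(z\otimes z\otimes z)$. Let $\nu_\Theta$ be the law of
$$x=(z,\xi G(z))\in\mathbb R^{2k}\subseteq\mathbb R^n,$$
where $z$ is uniform on the sphere and $\xi$ is an independent uniform sign.

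The supremum of $\langle v,\Theta(z_1\otimes z_2\otimes z_3)\rangle$ over unit vectors is at most twice its maximum over a $1/8$-net of the sphere. There is such a net with at most $17^k$ points. So the supremum exceeds $10$ with probability at most $17^{4k}e^{-25k/2}\le e^{-k}$.

Call $\Theta$ *good* if the supremum is at most $10$ and $G\not\equiv0$. For good $\Theta$, the map $G$ is 30-Lipschitz on the sphere, has norm at most $10$, and is nonzero almost everywhere.

*Knowing the distribution.* Fix a good $\Theta$. An agent designed for $\nu_\Theta$ can read $\xi_t$ from $x_t$. For each sign, let it commit at the first occurrence, and afterwards commit exactly when that first reward was positive. The first commits cost at most $22$ in total.

A later round $t$ costs at most $|f(x_t)-r_i|$, where $i$ is the first round with the same sign. For each sign, $z\mapsto f(z,\xi G(z))$ is 31-Lipschitz. By the Poincaré inequality on the sphere, its variance is at most $31^2/(k-1)$. Each later round therefore costs at most $C/\sqrt k$ in expectation, and $\mathfrak R_T(\nu_\Theta)\le C$.

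*Not knowing the distribution.* For good $\Theta$, define $f_\Theta(z,v)$ on the support by clipping $\langle v,G(z)\rangle$ to $[-\frac12,\frac12]$ and dividing by $400$. Set $f_\Theta(0)=1/800$. The inner product is 310-Lipschitz on the support, and the support is at distance at least $1$ from the origin. So $f_\Theta$ is 1-Lipschitz. McShane's extension theorem, followed by truncation at $1$, extends it to a member of $\mathcal F$.

Now draw $\Theta$ at random and use zero noise. Since $k\|G(z_t)\|^2\sim\chi_k^2$, we have $\|G(z_t)\|^2\ge1/2$ for all $t$, except with probability at most $8T/k=o(1)$. When this holds and $\Theta$ is good, $f_\Theta(x_t)=\xi_t/800$ for all $t$.

Let $W$ count the rounds with $y_t\ne\mathbf 1\{\xi_t=1\}$ when the algorithm is fed inputs $x_t$ and commit rewards $\xi_t/800$. With probability $1-o(1)$, the matrix $\Theta$ is good and the regret equals $W/800$.

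Given all $z_t$ and $\xi_t$, the matrix with columns $\xi_tG(z_t)$ has $k$ independent rows with law $N(0,(I+E)/k)$. Here $E$ has zero diagonal and $E_{it}=\xi_i\xi_t\langle z_i,z_t\rangle^3$ for $i\ne t$. Since $\mathbb E\langle z_i,z_t\rangle^6\le15/k^3$, we have $\mathbb E\|E\|_F^2\le15/k^2$.

When $\|E\|_F\le1/2$, the KL divergence of this matrix from one with independent $N(0,1/k)$ entries is
$$\tfrac k2\big(\mathrm{tr}\,E-\ln\det(I+E)\big)\le\tfrac k2\|E\|_F^2.$$
By the inequalities of Markov and Pinsker, the joint law of inputs and signs is within total variation $o(1)$ of a law under which the signs are independent of the inputs. Under that law, $\mathbb EW=T/2$. As $0\le W\le T$, some good $\Theta$ has expected regret at least $(\frac12-o(1))T/800$. ∎

## 5 ALGORITHM AND MAIN RESULT

On round $t$, the algorithm inspects the ball $B(x_t,\rho)$ at each scale $\rho\le\|x_t\|$. It computes a visit count and an optimistic total reward:
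$$N_t(\rho)=\#\{i\le t:x_i\in B(x_t,\rho)\},\qquad Q_t(\rho)=\sum_{i<t:\ y_i=1,\ x_i\in B(x_t,\rho)}(r_i+2\rho).$$
The count includes the current round and rounds on which the agent abstained. Any scale can veto a commit.

> **Algorithm 1: Multiscale abstention**
>
> Inputs: horizon $T$, noise level $\sigma$, and an optional loss limit $H\in(0,\infty]$.
>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$.
> 2. A scale $1\le\rho\le\|x_t\|$ casts a **rarity veto** if
> $$\frac Tt\,N_t(\rho)<\rho+\sigma^2.$$
> 3. A scale $\rho\le\|x_t\|$ casts a **harm veto** if
> $$Q_t(\rho)<-\frac{\sigma^2}{\rho}\ln\Big(e+\frac{N_t(\rho)\rho^2}{\sigma^2}\Big).$$
> 4. Commit if there is no veto and $\|x_t\|\le H$. Otherwise abstain.

The rarity veto compares the projected number of visits with the cost of learning the ball. The harm veto shares evidence across distances, so that one large loss can close a large region. A harm veto requires $\rho\sum_{i<t}|r_i|>\sigma^2$, so only finitely many scales need checking.

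**Theorem 3 (Main result).** *There is a universal constant $C$ such that, for all $n,T,\sigma,H$, every distribution $\nu$ and every $f\in\mathcal F$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le Cd\,\Phi_T(\nu)+T\nu(\{\|x\|>H\}).$$
*In particular,*
$$\tfrac1{80}\Phi_T(\nu)\le\mathfrak R_T(\nu)\le Cd\,\Phi_T(\nu),$$
*and with $H=\infty$ the algorithm has regret at most $80Cd\,\mathfrak R_T(\nu)$ for every $\nu$.*

In fixed dimension, then, no algorithm improves on Algorithm 1's worst-case regret by more than a constant factor, on any distribution or at any horizon. We next evaluate the bound in concrete cases. Write $\gamma=\frac{n+1}{n+2}$.

**Corollary 4 (Explicit rates).** *In (b) and (c), constants may depend on $n$, $\sigma$ and $\nu$.*

*(a) For every $\nu$ and every $R>0$,*
$$\Phi_T(\nu)\le6\big((1+\sigma^2)R^n\big)^{\frac1{n+2}}T^\gamma+T\bar\nu(R).$$

*(b) If $\bar\nu(R)=O(R^{-\alpha})$ for some $\alpha>0$, then*
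$$\Phi_T(\nu)=\begin{cases}O(T^\gamma),&\alpha>\frac n{n+1},\\[2pt] O(T^\gamma\ln T),&\alpha=\frac n{n+1},\\[2pt] O(T^{n/(n+\alpha)}),&\alpha<\frac n{n+1}.\end{cases}$$
*These orders are exact whenever $\nu$ has a density comparable to $(1+\|x\|)^{-n-\alpha}$.*

*(c) If $n=1$ and $\nu(\{2^j\})\propto j^{-3}$ for $j\ge1$, then $\Phi_T(\nu)=\Theta(T/\ln^2T)$.*

Part (a) with $R=\ln T$ already lowers the logarithmic exponent in (1) from $n+1$ to $n/(n+2)$. Part (b) removes the logarithms altogether for every distribution with a finite mean.

For Cauchy inputs on the line, (1) is of order $T/\ln T$. Even if its radius $R$ and bin width $w$ are tuned to $\nu$, the bound behind (1) contains $R/w^2+wT+T/R\ge T^{3/4}$. Algorithm 1 achieves the optimal $T^{2/3}$ without tuning.

Part (c) shows the effect of unbounded losses. If $f\ge-1$ were guaranteed, running anytime MOSS separately at each atom would give regret $O(\sum_j\sqrt{Tj^{-3}})=O(\sqrt T)$.

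The algorithm of Liaw and Plaut also keeps each loss below about $\ln T$. The parameter $H$ preserves this protection. Call an algorithm *$H$-safe* on $\nu$ if, for every $f\in\mathcal F$ and admissible noise, it almost surely never commits where $f<-H$.

**Corollary 5 (Hard loss limits).** *Algorithm 1 is $H$-safe. For every $\nu$, its worst-case regret is at most $Cd$ times that of any $H$-safe algorithm.*

The proof shows that every $H$-safe algorithm must pay $T\nu(\{\|x\|>H\})$. So a tail term like that in (1) is necessary under a loss limit of $\ln T$, although regret minimization alone does not require it.

Finally, the i.i.d. assumption and knowledge of the horizon can both be dropped at a logarithmic cost.

**Theorem 6 (Arbitrary sequences).** *Take $H=\infty$ and delete the factor $T/t$ from the rarity veto, so that the algorithm does not use $T$. For every fixed sequence $x_1,\dots,x_T$, with empirical distribution $\hat\nu$ and doubling dimension $d$,*
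$$\mathbb E[\mathrm{Reg}(T)]\le Cd\ln(2T)\,\Phi_T(\hat\nu).$$

By Theorem 1, this is within a factor $O(d\ln(2T))$ of the worst-case regret of any algorithm that is shown the entire sequence in advance.

## 6 PROOF SKETCH

We bound each source of regret by exhibiting separated sets whose moats account for it. Full proofs are in Appendix A. Write $\Phi=\Phi_T(\nu)$ and
$$m(x,\rho)=\mu(B(x,\rho)),\qquad g(\rho)=\min(1,\rho),\qquad\tau(\rho)=\frac{\rho}{g(\rho)}+\frac{\sigma^2}{g(\rho)^2}.$$
Roughly, $\tau(\rho)$ is the number of visits at which learning a ball of radius $\rho$ starts to pay. For $\rho\ge1$, it equals the rarity threshold $\rho+\sigma^2$.

A collection $(U_s)$ of Borel subsets of $\mathcal S$, indexed by scales, is *graded* if there is a 1-Lipschitz function $w$ with $w(0)\le0$ and $32s\le w<64s$ on $U_s$. Grading keeps different scales apart, which lets us add their costs without losing a logarithm.

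**Lemma 7 (Sparse sets).** *If $(U_s)$ is graded and $m(x,s)\le8\tau(s)$ on $U_s$, then $\sum_sg(s)\mu(U_s)\le640d\,\Phi$.*

*Proof idea.* Cut each $U_s$ into small pieces separated by $s/(10d)$, keeping a quarter of its mass. No piece is visited enough to be worth learning.

**Lemma 8 (Dense sets).** *Let $(V_s)$ be graded, with $m(x,s)\ge\tau(s)/8$ on $V_s$. Let $Z_s$ be a maximal subset of $V_s$ with pairwise distances greater than $4s$, and let $J=2^{4d}$. Then*
$$\sum_s|Z_s|\,g(s)\tau(s)\le16\Phi,\qquad\sum_s\sum_{z\in Z_s}\sigma\sqrt{m(z,12s)}\le12J\Phi.$$

*Proof idea.* The balls $B(z,s)$ are already separated. The larger balls split into $J$ separated families.

Next we define the accuracy to which the reward near $x$ can be learned. With $\inf\emptyset=\infty$, let
$$h_0(x)=\inf\{\rho>0:m(x,\rho)\ge8(1+\sigma^2/\rho^2)\},\qquad h(x)=\min\{1,\|x\|,h_0(x)\}.$$

**Lemma 9 (Total resolution).** $\int h\,d\mu\le Cd\,\Phi$.

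*Proof idea.* The level sets of $h$ are graded and sparse.

We now turn to the algorithm, beginning with its abstentions.

**Lemma 10 (Harm vetoes).** *The expected regret on rounds with a harm veto is at most $8\int h\,d\mu$.*

*Proof idea.* On round $t$, the costs of false vetoes decay geometrically on both sides of the scale $h(x_t)\sqrt{T/t}$.

**Lemma 11 (Rarity vetoes).** *The expected number of rounds with a rarity veto is at most $8\int h\,d\mu+192\Phi$.*

*Proof idea.* If a point is rare at some scale, take the smallest such scale. A slightly smaller ball is well visited and contributes to $\Phi$. If a point is rare at no scale, each surrounding ball causes only $O(1)$ vetoes in expectation. This step uses the extrapolation factor $T/t$.

**Lemma 12 (Commit regret).** *The expected regret on rounds with a commit is at most $Cd\,\Phi$.*

*Proof idea.* Grade the harmful inputs by $-f$. In sparse regions with losses of order $s\ge1$, only an $O(1/s)$ fraction of visits passes the rarity test. In dense regions, the harm veto stops exploration. The overlap $J$ enters only through a logarithm, so it costs a factor $O(d)$.

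Theorem 3 follows by adding Lemmas 10–12 and applying Lemma 9.

## 7 CONCLUSION

Moat complexity determines the minimax regret of abstention with unbounded losses for each input distribution, up to a factor linear in dimension. A single algorithm attains it without knowing the distribution. Several questions remain.

**The dimension factor is not settled.** Uniformly over horizons and noise levels, the price of not knowing $\nu$ lies between $c\sqrt n$ and $Cn$. We also do not know whether the logarithm in Theorem 6 is needed.

**Low expected regret permits rare large losses.** With $H=\infty$, one commit may lose an amount of order $T$. Where that is unacceptable, $H$ should be finite, and Corollary 5 gives the cost of that choice.

**Some assumptions remain.** The agent needs upper bounds on $L$ and $\sigma$. Overestimating each by at most a factor $\lambda$ multiplies $\Phi_T$ by at most $\lambda$. Our optimality statements are worst-case over $f$, and Theorem 6 does not cover inputs that react to the agent's actions.

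## A PROOF OF MAIN RESULT

### A.1 Proof notation and basic facts

Sums over $s$ or $\rho$ run over scales. We use three elementary facts.

1. In each argument separately, $\phi$ is nondecreasing, concave and zero at zero. So multiplying either argument by $\theta\in[0,1]$ leaves at least a fraction $\theta$ of its value. Also, $\phi$ is subadditive in $m$.

2. We have
$$m\le\tau(\rho)\ \Rightarrow\ \phi(\rho,m)=g(\rho)m,\qquad m\ge\tau(\rho)\ \Rightarrow\ \phi(\rho,m)\ge\tfrac12(\rho+\sigma\sqrt m). \tag{4}$$
To check this, write $g=g(\rho)$. In the first case, either $g\sqrt m\le\sigma$ and so $gm\le\sigma\sqrt m$, or else $gm\le\rho+\sigma^2/g\le\rho+\sigma\sqrt m$. In the second case, $gm\ge\rho$ and $gm\ge\sigma\sqrt m$.

3. Given $x_t=x\in\mathcal S$, the count $N_t(\rho)$ has law $1+\mathrm{Bin}(t-1,p)$ with $p=m(x,\rho)/T$. In particular,
$$\mathbb E[1/N_t(\rho)\mid x_t=x]=\frac{1-(1-p)^t}{tp}\le\frac1{tp}.$$

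**Lemma 13 (Noise).** *Fix $t$ and $\rho$, and condition on all inputs. Let $k$ be the number of terms in $Q_t(\rho)$, and let $\Xi$ be the sum of their noise variables. For $a,b>0$ depending only on the inputs, each of the events $\Xi\ge ak+b$ and $-\Xi\ge ak+b$ has probability at most $e^{-2ab/\sigma^2}$.*

*Proof.* Given the inputs, whether round $i$ contributes is determined by $\eta_1,\dots,\eta_{i-1}$. Iterated conditioning gives $\mathbb E\exp(\lambda\Xi-\lambda^2\sigma^2k/2)\le1$. Apply Markov's inequality with $\lambda=\pm2a/\sigma^2$. ∎

### A.2 Geometry

**Lemma 14 (Combining scales).** *Let $(U_s)$ be graded and let $0<\theta\le1$. For each $s$, let $\mathcal A_s$ be a countable family of Borel subsets of the closed $12s$-neighborhood of $U_s$, with pairwise distances at least $\theta s$. Then*
$$\sum_s\sum_{A\in\mathcal A_s}\phi(s,\mu(A))\le2\Phi/\theta.$$

*Proof.* On the neighborhood of $U_s$, we have $20s\le w\le76s$. This neighborhood is therefore at distance at least $20s$ from the origin. For $s'\ge4s$, it is at distance at least $20s'-76s\ge s'$ from the neighborhood of $U_{s'}$.

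Split the scales by the parity of $\log_2s$. Within either class, each $A\in\mathcal A_s$ has moat at least $\theta s$. It thus contributes at least $\theta\phi(s,\mu(A))$ to a sum bounded by $\Phi$. ∎

**Lemma 15 (Padding).** *For every Borel $U\subseteq\mathcal S$ and $s>0$, there are countably many Borel subsets of $U$ with pairwise distances at least $s/(10d)$ and total mass at least $\mu(U)/4$. Each lies in a ball $B(z,s)$ with $z\in U$.*

*Proof.* Let $z_1,z_2,\dots$ be a maximal subset of $U$ with pairwise distances greater than $s/2$. Put $q=3d+2$ and $\varepsilon=s/(2q)\ge s/(10d)$. Draw independent integers $G_i\ge0$ with $\Pr[G_i\ge j]=2^{-j}$, and set
$$R_i=s/2+\varepsilon\min(G_i,q),\qquad A_i=\big(U\cap B(z_i,R_i)\big)\setminus\bigcup_{j<i}B(z_j,R_j+\varepsilon).$$
These sets are $\varepsilon$-separated, and $R_i\le s$.

Fix $x\in U$, and let $I$ be the first index with $x\in B(z_I,R_I+\varepsilon)$. It exists by maximality. Only indices with $\|x-z_i\|\le2s$ can equal $I$. There are at most $2^{3d}$ of them, because a ball of radius $s/4$ contains at most one center.

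The geometric tail gives, for every real $u$,
$$\Pr[R_i\ge u]\ge\tfrac12\Pr[R_i+\varepsilon\ge u]-2^{-q},$$
where the last term accounts for truncation. The event $\{I\ge i\}$ is independent of $R_i$. Taking $u=\|x-z_i\|$ and multiplying by $\Pr[I\ge i]$ gives
$$\Pr[x\in A_i]\ge\tfrac12\Pr[I=i]-2^{-q}.$$
Summing over the possible indices, $x$ is covered with probability at least $\frac12-2^{3d-q}=\frac14$. By Fubini's theorem, some realization covers mass at least $\mu(U)/4$. ∎

**Proof of Lemma 7.** Apply Lemma 15 to each $U_s$. Every resulting set $A$ has $\mu(A)\le8\tau(s)$. By (4),
$$\phi(s,\mu(A))\ge\phi(s,\mu(A)/8)=g(s)\mu(A)/8.$$
Lemma 14 with $\theta=1/(10d)$ now gives $\sum_sg(s)\mu(U_s)/32\le20d\,\Phi$. ∎

**Proof of Lemma 8.** For each $s$, the balls $B(z,s)$ with $z\in Z_s$ are at least $2s$ apart. Each satisfies
$$\phi(s,m(z,s))\ge\phi(s,\tau(s)/8)=g(s)\tau(s)/8.$$
Lemma 14 gives the first bound.

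For $z\in Z_s$, the set $\mathcal S\cap B(z,32s)$ is covered by $J$ balls of radius $2s$. It therefore contains at most $J$ points of $Z_s$. Greedily color $Z_s$ with $J$ colors so that points of equal color are more than $32s$ apart. Balls $B(z,12s)$ of equal color are then at least $8s$ apart.

For $M=m(z,12s)\ge\tau(s)/8$, (4) gives
$$\phi(s,M)\ge\phi(s,8M)/8\ge\sigma\sqrt{8M}/16\ge\sigma\sqrt M/6.$$
Apply Lemma 14 to each color and sum. ∎

**Proof of Lemma 9.** Suppose $\rho$ belongs to the set defining $h_0(x)$. Then $\rho+\|x-x'\|$ belongs to the set defining $h_0(x')$, because the ball grows and the threshold falls. Hence $h$ is 1-Lipschitz, and $h(0)=0$.

The sets $U_s=\{x\in\mathcal S:32s\le h(x)<64s\}$ are therefore graded. On $U_s$ we have $s<\min(1,h_0(x))$, so $m(x,s)<8\tau(s)$ and $g(s)=s$. By Lemma 7,
$$\int h\,d\mu\le64\sum_sg(s)\mu(U_s)\le Cd\,\Phi.\qquad∎$$

We also record two consequences of the definition of $h_0$. The first uses $m\le T$, and the second uses monotonicity of $m(x,\cdot)$:
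$$h_0(x)\ge\sigma/\sqrt T,\qquad m(x,\rho)\ge8\big(1+\sigma^2/h_0(x)^2\big)\quad\text{for }\rho>h_0(x). \tag{5}$$

### A.3 Regret from abstaining

**Proof of Lemma 10.** Condition on all inputs. A veto causes regret only if $\Delta=f(x_t)>0$. Fix a scale $\rho\le\|x_t\|$, and put $\ell=\ln(e+N_t(\rho)\rho^2/\sigma^2)\ge1$.

Lipschitz continuity gives $Q_t(\rho)\ge\Xi+(\Delta+\rho)k$. By Lemma 13, this scale casts a harm veto with probability at most
$$e^{-2\ell(\Delta+\rho)/\rho}\le e^{-2\Delta/\rho}e^{-\ell}.$$
We have $\Delta e^{-2\Delta/\rho}\le\rho$ and $\Delta\le1$. So the conditional expected regret from harm vetoes on round $t$ is at most
$$\Gamma_t=\min\Big\{1,\ \sum_{\rho\le\|x_t\|}\min\Big(\rho,\frac{\sigma^2}{\rho N_t(\rho)}\Big)\Big\}. \tag{6}$$

Now condition only on $x_t=x$, and let $v=h(x)\sqrt{T/t}$. If $h(x)=\min(1,\|x\|)$, then $\Gamma_t\le2h(x)\le2v$.

Otherwise $h(x)=h_0(x)$. For $\rho>v$, Fact 3 and (5) give $\mathbb E[1/N_t(\rho)\mid x_t=x]\le v^2/\sigma^2$. Hence
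$$\mathbb E[\Gamma_t\mid x_t=x]\le\sum_{\rho\le v}\rho+\sum_{\rho>v}v^2/\rho\le4v.$$
Integrate over $x$ and use $\sum_{t\le T}\sqrt{T/t}\le2T$. ∎

**Proof of Lemma 11.** Only inputs in $\mathcal S\cap\{\|x\|\ge1\}$ can receive a rarity veto. Let $E_0$ be the part of this set where $h\ge1/8$. Then $\mu(E_0)\le8\int h\,d\mu$. At every remaining point $h_0<1/8$, so (5) gives
$$m(x,\rho)\ge8(1+\sigma^2)\qquad\text{for all }\rho\ge1/8. \tag{7}$$

Among the remaining points, let $E_1$ contain those with $m(x,\rho)<8\rho$ at some scale $\rho\in[1/8,\|x\|]$. Let $E_2$ contain the rest. We will twice use the inequality
$$\phi(\rho/8,\rho)\ge\rho/8\qquad(\rho\ge1). \tag{8}$$

*Points that are rare at some scale.* For $x\in E_1$, let $\rho(x)$ be the smallest such scale. By (7), $\rho(x)\ge2$. Minimality gives $m(x,\rho(x)/8)\ge\rho(x)$, so $\rho(x)\le T$.

Go through the finitely many possible radii in decreasing order, greedily choosing a maximal disjoint family of balls $B(z,\rho(z)/4)$ with $z\in E_1$. The family is finite, because each ball has mass at least $2$.

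For each $x\in E_1$, the ball $B(x,\rho(x)/4)$ meets a chosen ball of at least the same radius. So the balls $B(z,\rho(z))$ cover $E_1$, and $\mu(E_1)\le8\sum_z\rho(z)$.

The smaller balls $B(z,\rho(z)/8)$ have moats at least $\rho(z)/8$ and masses at least $\rho(z)$. By (8), $\sum_z\rho(z)\le8\Phi$. Hence $\mu(E_1)\le64\Phi$.

*Points that are rare at no scale.* Fix a scale $\rho\ge1$, and let $E=E_2\cap\{\|x\|\ge\rho\}$. For $x\in E$, the definition of $E_2$ and (7) give $m(x,\rho)\ge4(\rho+\sigma^2)$.

With $p=m(x,\rho)/T$, a veto at $x_t=x$ therefore requires $N_t(\rho)<tp/4$. The count stochastically dominates $\mathrm{Bin}(t,p)$, so Chernoff's bound makes this probability at most $e^{-tp/8}$. These probabilities sum over $t$ to at most $8/p$. The expected number of vetoes by this scale on $E$ is thus at most
$$8\int_E\frac{d\mu(x)}{m(x,\rho)}.$$

Let $Z$ be a maximal subset of $E$ with pairwise distances greater than $\rho/2$. The balls $B(z,\rho/2)$ cover $E$, and on each of them $m(x,\rho)\ge m(z,\rho/2)$. The integral is therefore at most $|Z|$.

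The balls $B(z,\rho/8)$ have moats at least $\rho/8$ and masses at least $\rho$. By (8), $|Z|\le8\Phi/\rho$. Summing $64\Phi/\rho$ over scales $\rho\ge1$ gives at most $128\Phi$ expected vetoes on $E_2$. Adding all visits to $E_0$ and $E_1$ proves the lemma. ∎

### A.4 Regret from committing

**Proof of Lemma 12.** The harmful inputs are partitioned by the sets
$$X_s=\{x\in\mathcal S:32s\le-f(x)<64s\}.$$
These are graded by $w=-f$. On $X_s$ we have $\|x\|\ge32s$, so the algorithm checks both scales $s$ and $8s$. Let $U_s$ be the part of $X_s$ where $m(x,s)<\tau(s)/8$, and let $V_s=X_s\setminus U_s$.

**Part 1: Sparse regions.** If $s<1$, commits in $U_s$ cost at most $64s\,\mu(U_s)$ in expectation.

If $s\ge1$, a commit at $x_t=x\in U_s$ requires $N_t(s)\ge at$, where $a=\tau(s)/T$. Here $p=m(x,s)/T\le a/8$. Markov's inequality applied to $2^{N_t(s)}$ gives
$$\Pr[N_t(s)\ge at\mid x_t=x]\le2e^{tp}2^{-at}\le2e^{-at/2}.$$
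The sum over $t$ is at most $4/a\le4T/s$. Commits in $U_s$ therefore cost at most $256\mu(U_s)$ in expectation.

By Lemma 7, the total over all sparse regions is at most $256\sum_sg(s)\mu(U_s)\le Cd\,\Phi$.

**Part 2: One dense cell.** Take $Z_s$ as in Lemma 8. Partition $V_s$ into Borel cells $W_z\subseteq B(z,4s)$, one for each $z\in Z_s$. Fix a cell and put $\rho=8s$. For $x\in W_z$,
$$W_z\subseteq B(x,\rho)\subseteq B(z,12s),\qquad f\le-3\rho\ \text{ on }B(x,\rho).$$

Condition on all inputs, and let $M$ be the number that lie in $B(z,12s)$. If $M=0$, the cell costs nothing. Otherwise set
$$\ell=\ln(e+M\rho^2/\sigma^2),\qquad b=\sigma^2\ell/\rho.$$

Consider a round with $x_t\in W_z$. In the notation of Lemma 13, $Q_t(\rho)\le\Xi-\rho k$. Since $N_t(\rho)\le M$, a commit requires $Q_t(\rho)\ge-b$, and hence $\Xi\ge\rho k-b$.

At the $j$th commit in $W_z$, we have $k\ge j-1$. So at most $1+4b/\rho$ commits in the cell have $k<4b/\rho$.

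A commit with $k\ge4b/\rho$ requires $\Xi\ge\rho k/2+b$. By Lemma 13, this has probability at most $e^{-\ell}\le\sigma^2/(M\rho^2)$ on each of at most $M$ rounds.

The conditional expected number of commits is therefore at most $1+5\sigma^2\ell/\rho^2$. Each costs at most $8\rho$, so the cell's conditional expected cost is at most
$$8\rho+40\sigma^2\ell/\rho.$$

**Part 3: Summing the cells.** For $u\ge0$,
$$\ln(e+u)\le\ln(eJ^2)+\ln(1+u/J^2)\le1+2\ln J+\sqrt u/J.$$
Apply this with $u=M\rho^2/\sigma^2$, and use $\mathbb E\sqrt M\le\sqrt{m(z,12s)}$. The cell's expected cost is at most
$$64s+5(1+2\ln J)\frac{\sigma^2}{s}+\frac{40\sigma\sqrt{m(z,12s)}}J.$$
We have $s+\sigma^2/s\le g(s)\tau(s)$ and $\ln J=4d\ln2$. By Lemma 8, the sum over all cells is at most $Cd\,\Phi$. ∎

**Proof of Theorem 3.** Every round has a commit, a harm veto, a rarity veto, or an input with $\|x_t\|>H$. An abstention costs at most $1$. Lemmas 10–12 therefore give
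$$\mathbb E[\mathrm{Reg}(T)]\le Cd\,\Phi+16\int h\,d\mu+192\Phi+T\nu(\{\|x\|>H\}).$$
Lemma 9 yields the upper bound. Theorem 1 yields the remaining claims. ∎

## B PROOFS OF THE CONSEQUENCES

**Proof of Corollary 4.** The definition of $\Phi$ makes sense for any finite measure in place of $\mu$. It is subadditive in that measure and is at most the total mass. We first show that a measure of mass $M$ on $B(0,R)$ has complexity at most
$$6\big((1+\sigma^2)R^n\big)^{\frac1{n+2}}M^\gamma. \tag{9}$$

Weighted geometric means give
$$\min(\rho m,\sigma\sqrt m)\le(\sigma^2\rho^n)^{\frac1{n+2}}m^\gamma,\qquad\min(m,\rho m,\rho)\le\rho^{\frac n{n+2}}m^\gamma.$$
For the second inequality, use $\min(\rho m,\rho)\le\rho m^\gamma$ when $\rho\le1$, and $\min(m,\rho)\le\rho^{1/(n+2)}m^\gamma$ when $\rho\ge1$. Adding the two gives $\phi(\rho,m)\le2((1+\sigma^2)\rho^n)^{1/(n+2)}m^\gamma$.

In any family, each set with positive contribution contains a point $z_i\in B(0,R)$, so $\rho_i\le R$. The open balls of radius $\rho_i/2$ about these points are disjoint and lie in $B(0,3R/2)$. Hence $\sum_i\rho_i^n\le(3R)^n$, and Hölder's inequality gives (9).

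*(a)* Apply (9) to the part of $\mu$ in $B(0,R)$, and bound the remainder by its mass.

*(b)* Put
$$\beta=\frac{n-\alpha(n+1)}{n+2},\qquad j_*=\Big\lfloor\frac{\log_2T}{n+\alpha}\Big\rfloor.$$
By (9), the unit ball contributes $O(T^\gamma)$, and the shell $2^{j-1}<\|x\|\le2^j$ contributes $O(T^\gamma2^{j\beta})$. The mass beyond radius $2^{j_*}$ is $O(T^{n/(n+\alpha)})$, and $T^{n/(n+\alpha)}\asymp T^\gamma2^{j_*\beta}$. Therefore
$$\Phi=O\Big(T^\gamma\sum_{j=0}^{j_*}2^{j\beta}\Big),$$
which gives the three cases.

For the lower bound, let $q_j=T2^{-j(n+\alpha)}\ge1$ and $s_j=q_j^{-1/(n+2)}/100$ for $0\le j\le j_*$. In the middle third of shell $j$, choose order $(2^j/s_j)^n$ centers with pairwise distances at least $4s_j$. Take the balls of radius $s_j$ about them, over all $j$.

Each ball has moat at least $s_j$ and mass of order $q_js_j^n\asymp s_j^{-2}$. It therefore contributes at least a constant multiple of $1/s_j$. Shell $j$ thus contributes at least order $2^{jn}s_j^{-n-1}\asymp T^\gamma2^{j\beta}$, matching the upper bound.

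*(c)* Part (a) with $R=\sqrt T$ gives $O(T^{5/6}+T/\ln^2T)$. Conversely, the singletons $\{2^j\}$ with $2^j\ge2T$ have moats at least $T$, so each contributes its full mass. Their total mass is of order $T/\ln^2T$. ∎

**Proof of Corollary 5.** Algorithm 1 is $H$-safe because $f(x)>-\|x\|$.

Consider any $H$-safe algorithm with Gaussian noise. Under $f_\varepsilon(x)=\varepsilon-\|x\|$ with $0<\varepsilon\le1$, it almost surely never commits where $\|x\|>H+\varepsilon$. Gaussian densities are positive, so the laws of the history under $f_\varepsilon$ and under $f\equiv1$ have the same null sets.

Letting $\varepsilon\downarrow0$, the algorithm almost surely abstains on $\{\|x\|>H\}$ when $f\equiv1$. Its worst-case regret is thus at least $T\nu(\{\|x\|>H\})$. It is also at least $\Phi/80$ by Theorem 1. Compare these two bounds with Theorem 3. ∎

**Proof of Theorem 6.** Take $\mu=\sum_t\delta_{x_t}$. Lemmas 7–9 and (5) concern only this measure, so they still hold. Lemma 13 and (6) were proved conditionally on the inputs, so they hold as well.

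*Commits.* For $s\ge1$, the algorithm never commits in the sparse set $U_s$ of Lemma 12, because there $N_t(s)\le m(x_t,s)<\tau(s)$. The rest of that proof applies with $M=m(z,12s)$. Commits therefore cost at most $Cd\,\Phi$.

*A counting bound.* Let $n_\rho$ count the rounds with $\|x_t\|\ge\rho$ and $N_t(\rho)\le\tau(\rho)$. We claim that, for every scale $\rho$,
$$g(\rho)\,n_\rho\le Cd\,\Phi. \tag{10}$$

Put $s=\rho/32$. The set $\mathcal S\cap\{\|x\|\ge\rho\}$, placed at scale $s$, is a graded collection with $w(x)=\min(\rho,\|x\|)$. Let $U$ be its part where $m(x,s)<\tau(s)/8$. Partition the remainder into cells within $4s$ of the points of $Z_s$ from Lemma 8.

Each cell has diameter at most $8s<\rho$, so its $j$th visit has $N_t(\rho)\ge j$. Hence $n_\rho\le\mu(U)+|Z_s|\tau(\rho)$. Since $g(\rho)\le32g(s)$ and $g(\rho)\tau(\rho)\le32g(s)\tau(s)$, Lemmas 7 and 8 give (10).

*Rarity vetoes.* Every checked scale above $T$ casts a rarity veto. So on a round with such a veto, the smallest vetoing scale lies in $[1,2T]$. Summing (10) over these scales bounds the cost by $Cd\ln(2T)\Phi$.

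*Harm vetoes.* No veto occurs at the origin. For $x_t\ne0$, let $\rho_t$ be the largest scale $\rho\le\min(1,\|x_t\|)$ with $N_t(\rho)\rho^2\le\sigma^2$.

We claim that $\Gamma_t\le8\rho_t$. If $2\rho_t>\min(1,\|x_t\|)$, this follows from $\Gamma_t\le2\min(1,\|x_t\|)$. Otherwise put $v=2\rho_t$. Then $N_t(\rho)\ge\sigma^2/v^2$ for all $\rho\ge v$, and splitting the sum in (6) at $v$ gives $\Gamma_t\le4v$.

On rounds with $\rho_t\le\sigma/\sqrt T$, (5) gives $\rho_t\le h(x_t)$. By Lemma 9, these rounds cost at most $Cd\,\Phi$.

On the other rounds, $\rho_t$ is one of the $O(\ln(2T))$ scales in $(\sigma/\sqrt T,\min(1,\sigma)]$. Each such scale $\rho$ occurs on at most $n_\rho$ rounds, which cost at most $8\rho n_\rho\le Cd\,\Phi$ by (10). Adding all contributions proves the theorem. ∎
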